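\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}

\title{Mahjong Solitaire is hard for random deals\\ on designed layouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
In Mahjong Solitaire, the layout is designed but the tiles are dealt at random. The known hardness proofs choose tiles as well. We show that choosing the layout is enough.

Given only a layout of arbitrary size, with four tiles in each group, it is complete for the promise version of the class AM to tell whether at least 99\% or at most 1\% of the deals can be solved with peeking. Without peeking, the same question about the optimal winning probability is PSPACE-complete. Both results hold for layouts of two levels, in which tiles may be offset by half a tile and every upper tile is fully supported. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it follows that no polynomial-time solver is right about 51\% of the deals of every such layout.
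\end{abstract}

\noindent
A \emph{layout} for Mahjong Solitaire is a set of $N$ positions for tiles, where $N$ is a multiple of four. We take a tile to be one column wide and two units deep, so a position consists of a column, a depth and a level, all integers. An odd difference in depth gives the offset of half a tile which also occurs in the usual turtle layout. The tiles form $N/4$ \emph{groups} of four, and a \emph{deal} puts them in the positions uniformly at random. The player wins by removing all of them, as follows.
\begin{itemize}
\item Two tiles \emph{touch} if they are on the same level, in adjacent columns, and differ in depth by at most one. A tile is \emph{playable} if nothing lies on it and it is not touched on both its left and its right.
\item A move removes two playable tiles of one group.
\end{itemize}
With \emph{peeking}, the player knows the deal. Without it, the player knows the layout, but sees a tile only once its top is not completely covered. Moves cannot be undone. We write $p^*(L)$ for the fraction of solvable deals of a layout $L$, and $p(L)$ for the optimal winning probability without peeking. Thus $p(L)\le p^*(L)$.

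A \emph{two-level layout} has only ground tiles and upper tiles, and the whole underside of each upper tile rests on ground tiles.

\section{Motivation}

De Bondt \cite{bondt} proves that the game with peeking is NP-complete. In the same article, he describes a solver which is fast enough on random deals to estimate $p^*(L)$ for some twenty layouts, and he extends these computations in \cite{shisen}. There is no contradiction, since the boards in an NP-hardness proof have carefully chosen tiles, which a shuffle will practically never produce. So the known results leave open whether the game is hard as it is actually played. They allow a polynomial-time solver which handles nearly all deals of every layout, and with it a fast way to estimate $p^*(L)$.

We rule this out, under the usual assumptions, and determine the complexity of estimating $p^*(L)$ and $p(L)$. The difficulty is that the earlier gadgets express choices and carry signals by placing matching tiles, and we cannot place a single tile.

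\section{Complexity results}

The closest earlier results are the following two.

\begin{theorem}[Condon, Feigenbaum, Lund and Shor, {\cite[Theorem 3.6]{cfls}}]
Given a board with prescribed visible tiles and randomly arranged hidden tiles, it is PSPACE-hard to approximate the optimal winning probability.
\end{theorem}

\begin{theorem}[Eppstein \cite{eppstein}, de Bondt {\cite[Theorem 3]{bondt}}]
Given a board with all tiles prescribed, it is NP-complete to decide whether it is solvable, even for isolated stacks of height three.
\end{theorem}

\noindent
Another proof of NP-completeness, again with prescribed tiles, is in \cite{hkrv}. In our results, the input is just the list of positions.

The class prAM consists of the promise problems with an Arthur--Merlin protocol: Arthur announces random bits, Merlin answers, and the answer is checked in polynomial time. It contains NP. Other approximation problems which are complete for it can be found in \cite{mu} and \cite{drucker}. Our reductions are deterministic and run in polynomial time.

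\begin{theorem}\label{am}
Fix $0<\delta<\frac12$. Distinguishing layouts with $p^*(L)\ge1-\delta$ from layouts with $p^*(L)\le\delta$ is prAM-complete, and in particular NP-hard. This holds even for two-level layouts, and even if the first case is narrowed to $p(L)\ge1-\delta$.
\end{theorem}

\begin{theorem}\label{pspace}
Fix $0<\delta<\frac12$. Distinguishing layouts with $p(L)\ge1-\delta$ from layouts with $p(L)\le\delta$ is PSPACE-complete, even for two-level layouts.
\end{theorem}

\begin{proof}[Proof of theorems \ref{am} and \ref{pspace}]
For membership in prAM, Arthur draws a deal and Merlin gives a solution. For membership in PSPACE, count the deals won by an optimal strategy recursively, maximizing over moves and summing over newly visible tiles. The recursion has depth $O(N)$ and all counts are at most $N!$. Hardness follows from theorems \ref{coinhard} and \ref{simulation} below, with $\eta=\delta/3$.
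\end{proof}

\begin{corollary}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm decides the solvability of a random deal correctly with probability at least $0.51$ on every two-level layout.

Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no randomized polynomial-time player wins without peeking with probability at least $0.01$ on every two-level layout with $p(L)\ge0.99$.
\end{corollary}

\begin{proof}
Take $\delta=0.001$ and run the algorithm on random deals. In the two cases of theorem \ref{am}, the first algorithm answers `solvable' with probability at least $0.509$ and at most $0.491$. In the two cases of theorem \ref{pspace}, the second wins with probability at least $0.01$ and at most $0.001$.
\end{proof}

\noindent
Both reductions pass through the following game.

\begin{definition}
Let $C(x,r,y)$ be a Boolean circuit, with $x,r\in\{0,1\}^D$. A pair $(x,r)$ is \emph{good} if $C(x,r',y)=1$ for some $y$ and some $r'$ with $r'\ge r$ in every coordinate.

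In the \emph{coin game}, $r$ consists of hidden independent fair coins. The player repeatedly chooses a new index $i$, names $x_i$, and is then told $r_i$. Let $v(C)$ be the optimal probability of ending with a good pair. Let $v^*(C)$ be the probability that $(x,r)$ is good for some $x$.
\end{definition}

\noindent
The player may choose the order of the indices, and may pretend that a coin shows $1$. Our layouts will not prevent either, so we show that neither helps. The idea of limiting one-sided lies by counting them is taken from Feigenbaum and Fortnow \cite{ff}. Protocols which tolerate some altered coins also occur in \cite{drucker}.

\begin{theorem}\label{coinhard}
Fix $\eta>0$. For a problem in prAM or in PSPACE, one can map instances to circuits $C$ in polynomial time, such that $v(C)\ge1-\eta$ for yes-instances, while no-instances satisfy
\begin{enumerate}
\item[(i)] $v^*(C)\le\eta$, in the case of prAM,
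\item[(ii)] $4D\,v(C)+2^{1-D}\le\eta$, in the case of PSPACE.
\end{enumerate}
\end{theorem}

\begin{proof}
We first make a basic game with $m$ indices. It is played like the coin game, but judged on the true coins. Its optimal acceptance probability will be $1$ for yes-instances and at most $1/16$ for no-instances.

For (i), take a protocol with perfect completeness \cite{fgmsz} and error at most $1/16$. Ignore $x$, and accept if Merlin has a valid answer to the coins.

For (ii), we use Shamir's theorem \cite{shamir} in the following form. From an instance one can compute a circuit $V(a,b)$, with $a,b\in\{0,1\}^s$. A prover chooses $a_1$, sees a fair coin $b_1$, chooses $a_2$, and so on. For a yes-instance, the prover can always achieve $V(a,b)=1$. For a no-instance, he succeeds with probability at most $1/16$.

The indices of our basic game are the pairs $(j,i)$ with $1\le j\le i\le s$. We accept if $x_{j,i}$ has a value $a_j$ which does not depend on $i$, and $V(a,b)=1$ for
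$$
b_i=r_{1,i}\oplus\cdots\oplus r_{i,i}.
$$
By taking the indices in order of increasing $i$, the player can imitate any prover.

Conversely, a prover can imitate any player. He answers with private random bits, except when the player names the last of $x_{1,i},\ldots,x_{i,i}$ for some $i$. At that point, he submits $a_j=x_{j,i}$ for those $j\le i$ which he has not yet submitted. He then knows $b_i$, and gives the answer which produces this parity. Each $b_i$ is used only once, so the player sees independent fair coins. If the player is accepted, then the prover succeeds. This completes the basic game.

Now take $q=8m\ell$ copies of it, where $\ell\ge m$, so that $D=qm\le8\ell^3$. Let $C(x,r',y)$ check that all copies are accepted with the coins $r'$, and that $r'$ has at most $D/2+q/4$ ones. In case (i), $y$ holds Merlin's answers. By Hoeffding's inequality, the number of ones in $r$ exceeds $D/2+q/4$ with probability at most $e^{-\ell}$. This settles the yes-instances.

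Similarly, $r$ has at least $D/2-q/4$ ones, except with probability at most $e^{-\ell}$. Then any admissible $r'\ge r$ differs from $r$ in at most $q/2$ places. So in a good pair, at least $q/2$ copies are accepted with their true coins.

For a no-instance, $q/2$ given copies are all accepted with probability at most $16^{-q/2}$. In case (i), this is independence. In case (ii), the product of their optimal continuation values is a supermartingale, because a move affects only one copy. Hence $v^*(C)$ in case (i), and $v(C)$ in case (ii), is at most $2^q16^{-q/2}+e^{-\ell}\le2e^{-\ell}$. It remains to take $\ell$ large enough in terms of $\eta$.
\end{proof}

\noindent
The main work is in the next theorem, which is proved in the remainder of the article.

\begin{theorem}\label{simulation}
Fix $\eta>0$. From a circuit $C$, one can compute in polynomial time a two-level layout $L$ such that
\begin{align}
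p(L)&\ge v(C)-\eta,\label{lower}\\
p^*(L)&\le2v^*(C)+\eta,\label{upperpeek}\\
p(L)&\le4D\,v(C)+2^{1-D}+\eta.\label{upperblind}
\end{align}
\end{theorem}

\section{A layout for the coin game}

Write $a\prec b$ if a chain of touching tiles leads from $a$ rightwards to $b$ in the initial board. Two properties of legal play drive the construction.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] In a solution, among any three tiles of a group there are two which are removed in the same move.
\item[(ii)] When a tile $b$ is removed, all tiles $a\prec b$ or all tiles $a\succ b$ have been removed in earlier moves.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds because a group is removed in two moves. For (ii), suppose that $a\prec b\prec a'$ are all present just before $b$ is removed. Take a chain from $a$ through $b$ to $a'$. At the first move which removes an interior tile of this chain, both its neighbors in the chain are present. So that move is illegal.
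\end{proof}

\noindent
We add so many isolated tiles that only the groups with three tiles in the construction matter. By (i), such groups relate the times at which distant regions are cleared, and we control their numbers through the sizes of the regions. One kind of group forces the player to clear a vertex cover of a planar graph before a certain moment. Another kind makes the board unsolvable if more than $k$ vertices are cleared by then. A phase transition separates $k$ from $k+1$.

\subsection{The construction}

There are five steps.

\begin{itemize}

\item \emph{Step 1: a planar graph.} \\
We make a graph $G$, an integer $k\ge1$, and distinct vertices $u_i^0,u_i^1,w_i^0,w_i^1$ for $1\le i\le D$, called \emph{terminals}, with the following property.
\begin{quote}
$(*)$ A set $U$ of terminals lies in a vertex cover of size at most $k$, if and only if there are $x,r',y$ with $C(x,r',y)=1$ and
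$$
U\subseteq\{u_i^{x_i}:1\le i\le D\}\cup\{w_i^0,w_i^1:r'_i=1\}.
$$
\end{quote}
Express $C=1$ as a 3-SAT formula with auxiliary variables, in which each $r'_i$ has two copies that are forced to be equal. Apply the textbook reduction to vertex cover. It has an edge between the two literals of each variable, and a triangle for each clause, whose corners are joined to its literals. Let $k$ be the number of variables plus twice the number of clauses. The sets of literals in covers of size at most $k$ are exactly the satisfying assignments. So $(*)$ holds if $u_i^0,u_i^1$ are the literals $\neg x_i,x_i$, and $w_i^0,w_i^1$ are the positive literals of the copies of $r'_i$.

Put the terminals on a line from left to right, in the order
$$
u_1^0,\;w_1^0,\;w_1^1,\;u_1^1,\;u_2^0,\;w_2^0,\;\ldots
$$
Draw everything else in front of this line, with polygonal edges in general position. Subdividing an edge twice raises the minimum cover size of any graph by one. By \cite[proof of Theorem 2.7]{gjs}, a crossing of two disjoint edges can be replaced by a fixed planar gadget, which raises the minimum cover size of any graph by $13$. With these operations we obtain a drawing without crossings, in which all edges are straight and run from left to right. We raise $k$ accordingly. This preserves $(*)$, because requiring $U$ to be in the cover amounts to adding a pendant edge at each vertex of $U$.

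We also draw the segments $w_i^0w_i^1$. These \emph{optional edges} do not belong to $G$.

\item \emph{Step 2: building material.} \\
A \emph{track} is a chain of touching ground tiles. A part of a track is \emph{doubled} if each of its tiles has an upper tile exactly on top. A track at depth $d$ can \emph{fork} into tracks at depths $d-1$ and $d+1$ in the next column. A \emph{merge} is the mirror image of this.

Let a doubled track at depth $d$ and an undoubled track at depth $d\pm2$ run side by side for three columns. They do not touch. In a \emph{tap}, the three upper tiles have depths $d,d\pm1,d$. So the middle one, the \emph{tap tile}, covers part of the second track. In a \emph{switch}, they have depths $d,d\pm1,d\pm2$, and the upper level continues on the second track instead of the first. All these upper tiles are fully supported.

Let $K$ be a large integer. In a \emph{spindle} of weight $\omega$, a track forks repeatedly into $K$ tracks, which run in parallel for $\omega K^2$ columns (rounded) and then merge again. If the track is doubled, then so is the whole spindle. The $K$ parallel stretches, including their upper tiles, are the \emph{teeth}. The tooth tiles on one level of a spindle form a \emph{block} of weight $\omega$. Notice that tiles in different teeth of a spindle are not related by $\prec$.

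\item \emph{Step 3: vertices and edges.} \\
Replace each edge, optional or not, by a track with one spindle. Give each vertex two separate short tracks, its \emph{stubs}. The edges arriving from the left merge into the left stub, and the right stub forks into the edges leaving to the right.

Just behind the stubs of each vertex other than the $u_i^\sigma$, put a doubled track with
\begin{center}
a spindle, a tap on each of the two stubs, a spindle,
\end{center}
in this order. The two upper blocks are the \emph{price blocks} of the vertex.

The vertices $u_i^0$ and $u_i^1$ have one price block each, and share their upper level, see figure \ref{fig}. A doubled track starts with the price block of $u_i^0$ and taps both stubs of $u_i^0$. It passes behind the doubled track of $w_i^0$ and ends in a switch onto the optional edge $w_i^0w_i^1$. The upper level runs over the spindle of that edge and switches to a new track. That track passes behind the doubled track of $w_i^1$, taps both stubs of $u_i^1$, and ends with the price block of $u_i^1$.

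The lower block of the optional edge is called $H_i$, and the upper block is its \emph{lid}. The lid hides $H_i$ completely.

\item \emph{Step 4: a meter and a lock.} \\
Away from the graph, let a track fork into $J$ \emph{rows}, which then merge again. Row $j$ has three spindles, whose blocks are its left \emph{wing}, its \emph{center} $Y_j$, and its right wing. This is the \emph{meter}.

Behind it runs a doubled track, the \emph{lock}. It has two spindles with upper blocks $P,Q$, a tap on the meter before the first fork, a tap on the meter after the last merge, and two spindles with upper blocks $Q',P'$, in this order.

\item \emph{Step 5: sizes.} \\
Put
$$
c_0=\min_{u>0}\frac{u}{(1-e^{-u})^2}<3,\qquad \varepsilon=\frac1{4k}.
$$
Choose a rational number $\gamma$ such that
\begin{equation}\label{gamma}
k\gamma\le(1-\varepsilon)c_0,\qquad (k+1)\gamma\ge(1+\varepsilon)c_0.
\end{equation}
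These conditions define an interval of length $\Omega(k^{-2})$, so $\gamma$ can be found in polynomial time. Let $\nu\ge k$ be the number of vertices of $G$. Let $J$ be the larger of $(4\nu)^4$ and a sufficiently large constant depending on $\eta$. The weights are as follows.
\begin{center}
\begin{tabular}{l|cccc}
spindle of & lock or meter & vertex & optional edge & edge of $G$\\ \hline
weight & $1$ & $\gamma J^3$ & $J^4\ln2$ & $J^5$
\end{tabular}
\end{center}
Let $K$ be a sufficiently large fixed power of $J$. Finally, add isolated ground tiles, called \emph{spare} tiles, until the total $N$ is the multiple of four nearest to $\sqrt{6J^4K^9}$.

\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.95cm,y=1cm,
 sp/.style={draw,fill=white,minimum width=10pt,minimum height=7pt,inner sep=0pt}]
\foreach \s in {1,-1}{
 \begin{scope}[xscale=\s]
 \draw (-5.5,-0.6)--(-5.1,0)--(-4.6,0);
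 \draw (-4.4,0)--(-4,0)--(-3.7,-0.6);
 \draw (-3.3,-0.6)--(-3,0)--(-2.5,0);
 \draw (-2.3,0)--(0,0);
 \draw (-1.4,0)--(-1.1,-0.6);
 \draw[ultra thick] (-6,0.3)--(-3.9,0.3)--(-3.5,0.8)--(-1,0.8)--(-0.6,0)--(0,0);
 \draw[ultra thick] (-3.4,0.3)--(-1.4,0.3);
 \foreach \t in {-4.7,-4.3,-2.6,-2.2}{\draw[->] (\t,0.3)--(\t,0.02);}
 \foreach \t in {-5.4,-3.05,-1.75}{\node[sp] at (\t,0.3) {};}
 \draw[ultra thick] (-6,-2.1)--(-3.4,-2.1)--(-2.6,-1.4)--(0,-1.4);
 \node[sp] at (-5.4,-2.1) {};
 \node[sp] at (-4.6,-2.1) {};
 \draw[->] (-3.8,-2.1)--(-3.8,-2.38);
 \foreach \t in {-1.9,-2.4,-2.9}{
  \draw (-4,-2.4)--(-3,-2.4)--(-2.3,\t)--(0,\t);
  \node[sp] at (-1.5,\t) {};}
 \end{scope}}
\foreach \t in {0,-1.9,-2.4,-2.9}{\node[sp] at (0,\t) {};}
\node at (-4.5,-0.35) {$u_i^0$}; \node at (-2.4,-0.35) {$w_i^0$};
\node at (2.4,-0.35) {$w_i^1$}; \node at (4.5,-0.35) {$u_i^1$};
\node at (0,-0.4) {$H_i$}; \node at (0,0.35) {lid};
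\node at (-5.4,-1.75) {$P$}; \node at (-4.6,-1.75) {$Q$};
\node at (4.6,-1.75) {$Q'$}; \node at (5.4,-1.75) {$P'$};
\node at (0,-3.3) {centers};
\node at (-1.5,-3.3) {wings}; \node at (1.5,-3.3) {wings};
\end{tikzpicture}
\caption{Four terminals (top), and the lock and meter (bottom), seen from above. Thick lines are doubled, arrows are taps, and boxes are spindles.}
\label{fig}
\end{figure}

\noindent
To turn this drawing into positions, sweep it from left to right, treating one start, end, fork, merge, tap, switch or spindle at a time. In between, let the tracks which cross the sweep line run at depths $10,20,30,\ldots$. Tracks which interact are neighbors in this order, and all tracks can change depth simultaneously. So each feature other than a spindle can be built in $O(1)$ columns, without unintended contacts. A spindle takes $O(K)$ columns apart from its teeth, and only $J^{O(1)}$ tracks run alongside it.

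It follows that only $J^{O(1)}K^2$ tiles are neither spare nor in a tooth. If $W=J^{O(1)}$ is the total weight of all blocks, then the number of tiles which are not spare is
\begin{equation}\label{size}
M=WK^3+O\big(J^{O(1)}K^2\big).
\end{equation}
Here and below, implied constants are absolute. In particular $M<N$, and $L$ can be computed in polynomial time.

\subsection{Special groups}

A group is \emph{special} if exactly one of its tiles is spare. Its other three tiles are \emph{special tiles}. A tile which is not spare is \emph{ordinary} if its group has at least two spare tiles. An ordinary tile can be matched with a spare tile as soon as it is playable.

Call a deal \emph{regular} if every group has a spare tile, every special tile is in a tooth, and no tooth has two special tiles. The \emph{type} of a special group is then the multiset of the three blocks which hold its special tiles.

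\begin{lemma}\label{poisson}
The deal can be coupled with independent Poisson variables, one for each type, such that with probability $1-O(1/J)$ the deal is regular and these variables count the special groups of each type. For three distinct blocks of weights $\omega_1,\omega_2,\omega_3$, the mean is $\omega_1\omega_2\omega_3/J^4$. If blocks are repeated, the mean is at most this.
\end{lemma}

\begin{proof}
Call a quantity negligible if it is $O(J^{O(1)}/K)$. Put $\rho=M/N$ and $\lambda=N\rho^3$. By \eqref{size}, both $\rho$ and $\lambda-W^3/(6J^4)$ are negligible.

We deal as follows. Give the $N$ tiles independent uniform labels in $[0,1]$, and put the $M$ tiles with the smallest labels in the positions which are not spare, in random order. By Chebyshev's inequality, the $M$-th smallest label lies in the interval $\rho(1\pm1/K)$, except with probability $O(K^2/M)$. The expected number of groups whose third smallest label lies in this interval is $O(\lambda/K)$. The expected number with four labels below $2\rho$ is $O(\lambda\rho)$.

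So up to a negligible probability, every group has a spare tile, and the special groups are those with at least three labels below $\rho$. The number $T$ of the latter is binomial with parameters $N/4$ and $4\rho^3-3\rho^4$. Its law is at negligible total variation distance from the Poisson law with mean $W^3/(6J^4)$.

Given the labels, the special tiles take uniformly random distinct positions among the $M$ available. As $\E T^2=J^{O(1)}$, we may replace these by independent positions, at negligible cost. The positions outside the teeth form a negligible fraction, and each tooth has at most a fraction $1/K$. This gives regularity. A block of weight $\omega$ has a fraction $\omega/W$ of the positions, up to a negligible error. Splitting a Poisson number of independent triples by type gives the asserted variables. By the choice of $K$, all errors together are $O(1/J)$.
\end{proof}

\noindent
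We need the following means.
\begin{center}
\begin{tabular}{l|c}
type & mean\\ \hline
$P$, $Q$, the block of a given edge of $G$ & $J$\\
$P$, $Q$, $H_i$ & $\ln2$\\
a given price block, wing and center & $\gamma/J$\\
a given lid, wing and center & $\ln2$\\
all types within the lock and the meter together & $O(1/J)$
\end{tabular}
\end{center}
The last line holds because the lock and the meter have $3J+8$ blocks, all of weight one.

Define the \emph{coins of the deal} by setting $r_i=1$ if some group has tiles in $P$, $Q$ and $H_i$, and $r_i=0$ otherwise. In the Poisson model, these are independent fair coins.

\subsection{Traps in the meter}

Let $\mathcal X$ be a set of price blocks and lids. For each special group with tiles in a block of $\mathcal X$, in a wing, and in a center $Y_j$, draw an \emph{arc} from that wing to row $j$. The wing may belong to row $j$ itself. A \emph{trap} for $\mathcal X$ is a nonempty set $I$ of rows, such that both wings of every row in $I$ have an arc into $I$.

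In the Poisson model, the numbers of arcs from each wing to each row are independent, with a common mean $c/J$. Each price block contributes $\gamma$ to $c$, and each lid contributes $J\ln2$.

The threshold in the next lemma is also that for the 2-core of a random 3-uniform hypergraph \cite{molloy}. The proof uses a binomial representation like the one for bootstrap percolation in \cite{jltv}.

\begin{lemma}\label{trap}
If $c\le(1-\varepsilon)c_0$, then there is a trap with probability $O(1/J)$. If $c\ge(1+\varepsilon)c_0$, then there is a trap with probability $1-e^{-\Omega(\sqrt J)}$.
\end{lemma}

\begin{proof}
Delete the rows one at a time. Call a row, deleted or not, \emph{ready} if one of its wings has no arc to an undeleted row. At each step, delete the first undeleted row which is ready, or the first undeleted row if none is ready. Let $X_s$ be the number of rows which are not ready when $s$ rows are left.

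There is no trap if and only if $X_s<s$ for all $s\ge1$. Indeed, these inequalities imply that every row is ready when deleted, which is impossible for the first deleted row of a trap. Conversely, if there is no trap, then some undeleted row is ready at each step, and so are all deleted rows.

Reveal the number of arcs leaving each wing at the start, and reveal the arcs into a row when it is deleted. The remaining arcs always point to independent uniform undeleted rows. So the steps at which the targets of the arcs are deleted are independent and uniform on $\{1,\ldots,J\}$. Consequently,
$$
X_s\sim\mathrm{Bin}\big(J,(1-e^{-cs/J})^2\big).
$$
Notice also that $\varepsilon^2J\ge\sqrt J$.

Suppose that $c\le(1-\varepsilon)c_0$. Then $\E X_s\le9s^2/J$, and $\E X_s\le(1-\varepsilon)s$ by the definition of $c_0$. For $s\le J/100$, we get $\Pr(X_s\ge s)\le(9es/J)^s$, and these bounds add up to $O(1/J)$. For each larger $s$, Chernoff's bound gives $e^{-\Omega(\varepsilon^2J)}$.

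For the second claim, we may assume that $c=(1+\varepsilon)c_0$, since adding arcs preserves traps. Let $u_0<c_0$ attain the minimum which defines $c_0$, and take $s=\lceil u_0J/c\rceil$. Then $\E X_s\ge u_0J/c_0\ge(1+\varepsilon)(s-1)$. Hence $\Pr(X_s<s)\le e^{-\Omega(\varepsilon^2J)}$.
\end{proof}

\subsection{A strategy without peeking}

We prove \eqref{lower}. Fix an optimal deterministic strategy for the coin game, and apply it to the coins $r$ of the deal. It takes the indices in some order $i_1,\ldots,i_D$ and produces $x$. If $(x,r)$ is good, then $(*)$ gives a cover of size at most $k$ which contains every $u_i^{x_i}$, and both $w_i^0$ and $w_i^1$ whenever $r_i=1$. \emph{Choose} one price block for each vertex of this cover, by a rule which depends on $r$ only.

In the Poisson model, the arcs are independent of $r$. By lemmas \ref{poisson} and \ref{trap} and by \eqref{gamma}, the following hold together with probability at least $v(C)-O(1/J)$.
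\begin{itemize}
\item The deal is regular, and $(x,r)$ is good.
\item No group has three special tiles within the lock and the meter.
\item There is no trap for the set of chosen price blocks.
\end{itemize}
We show how to win all such deals. As there is no trap, we can order the rows as $j_1,\ldots,j_J$ and \emph{choose} a wing of each row $j_t$ which has no arc into $\{j_t,\ldots,j_J\}$.

We play in stages $0,1,\ldots,E$, where $E=D+J+4$. Each block gets an interval of stages.
\begin{center}
\begin{tabular}{l|l}
block & interval\\ \hline
$P$ & $[0,0]$\\
$Q$ & $[1,D+2]$\\
$P'$, and the blocks below $P$ and $P'$ & $[0,1]$\\
$Q'$, and the blocks below $Q$ and $Q'$ & $[2,E]$\\ \hline
the price block of $u_i^{x_i}$, for $i=i_t$ & $[0,t]$\\
other chosen price blocks & $[0,D+1]$\\
price blocks which are not chosen & $[0,D+3]$\\
blocks below price blocks & $[0,E]$\\ \hline
the lid of $H_i$, for $i=i_t$ & $[t+1,E]$\\
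blocks of edges of $G$, and $H_i$ with $r_i=1$ & $[D+2,E]$\\
$H_i$ with $r_i=0$ & $[D+4,E]$\\ \hline
the chosen wing of row $j_t$ & $[D+3,D+3+t]$\\
other wings & $[D+3,E]$\\
the center of row $j_t$ & $[D+4+t,E]$
\end{tabular}
\end{center}
A special tile inherits the interval of its block.

\begin{lemma}\label{intervals}
No special group has three pairwise disjoint intervals.
\end{lemma}

\begin{proof}
The middle one of three disjoint intervals contains neither $0$ nor $E$. So it belongs to $Q$ or to a chosen wing.

Suppose that it belongs to $Q$. Then the first belongs to $P$, and the last to the meter or to an $H_i$ with $r_i=0$. The former is excluded by assumption, and the latter by the definition of $r_i$.

Suppose that it belongs to the chosen wing of row $j_t$. Then the last belongs to the center of a row $j_{t'}$ with $t'\ge t$, and the first to the lock or to a chosen price block. The former is excluded by assumption, and the latter by the choice of the wing.
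\end{proof}

\noindent
Each stage has two parts.
\begin{enumerate}
\item[(a)] Match playable ordinary tiles with spare tiles, as long as this is possible.
\item[(b)] Take the remaining special tiles whose intervals end at this stage, one by one. Match each with a playable special tile of its group if there is one, and with the spare tile of its group otherwise.
\end{enumerate}

\begin{lemma}\label{play}
After part (a) of stage $t$, every remaining special tile whose interval starts at or before $t$ is playable. Furthermore, part (b) can be carried out.
\end{lemma}

\begin{proof}
We use induction on $t$. Call a block finished if its interval ends before $t$, so that it has no special tiles left.

Let $z$ be a special tile. To reach it from the left, we must remove the tiles $a\prec z$, and the upper tiles lying on these or on $z$. By regularity, the tiles outside the teeth and the other tiles in the tooth of $z$ are ordinary. The other teeth of its spindle are not in the way. So only blocks of other spindles can obstruct part (a), and the same holds from the right. The construction gives the following sufficient conditions.
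\begin{itemize}
\item Both levels of the spindles of vertices, and of those of $P$ and $P'$, can be reached at once from the free end of their track.
\item The block $Q$ can be reached when $P$ is finished. The block $Q'$ and the blocks below $Q$ and $Q'$ can be reached when both blocks of the adjacent outer spindle are finished.
\item When a price block of a vertex is finished, both tap tiles of that vertex are removed. Then the blocks of its edges in $G$ can be reached.
\item The lid of $H_i$ can be reached when the price block of some $u_i^\sigma$ is finished. If a price block of $w_i^\sigma$ is finished as well, then $H_i$ can be reached from the same side.
\item When $P$ and $Q$ are finished, both tap tiles of the lock are removed, and all wings can be reached. A center can be reached if, in addition, one of its wings is finished.
\end{itemize}
In the table, each interval starts after the required blocks have ended. Since playable tiles stay playable, the first claim follows.

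Suppose that part (b) fails for a tile $z$. Then the spare tile of its group has been matched with another special tile $z'$, at the stage $t'\le t$ where the interval of $z'$ ends. The third special tile $z''$ is still present. Neither $z$ nor $z''$ was playable at that time, so their intervals start after $t'$. Since $z''$ is not playable now, its interval starts after $t$. The intervals of $z',z,z''$ are therefore disjoint, contrary to lemma \ref{intervals}.
\end{proof}

\noindent
After stage $E$, no special tiles remain. We remove the ordinary tiles, upper level first and from left to right, and then pair off the remaining spare tiles.

We check that no peeking is needed. The spare tiles are visible, so the player knows which groups are special. The blocks $P$ and $Q$, the price blocks and the blocks of the meter are visible from the start. For $i=i_t$, part (a) of stage $t+1$ uncovers every special tile of $H_i$, because the upper tiles of its tooth are ordinary. So $r_{i_t}$ is known before $i_{t+1}$ is needed. After part (a) of stage $D+1$, the player knows $r$, and hence the whole table. This proves \eqref{lower}.

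\subsection{What a solution must do}

Call a deal \emph{strict} if the following hold.
\begin{itemize}
\item For each edge of $G$, some group has tiles in $P$, in $Q$ and in the block of that edge.
\item There is a trap for every set of $k+1$ price blocks, and for every single lid.
\end{itemize}
There are at most $4^\nu$ sets of price blocks, and $D\le\nu\le J^{1/4}$. So by lemmas \ref{poisson} and \ref{trap} and by \eqref{gamma}, a deal is strict with probability $1-O(1/J)$.

Call a solution a \emph{left solution} if it removes the left tap tile of the lock no later than the right one. We only treat left solutions. The others are treated in the same way, with $P',Q'$ in place of $P,Q$ in the definitions of strictness and of the coins. This costs a factor two in the final bounds.

Consider a left solution, and let $\tau(a)$ be the number of the move which removes $a$. Let $t_0$ be the move which removes the left tap tile of the lock. A block is \emph{spent} if all its tiles are removed before $t_0$. Let $S$ be the set of vertices with a spent price block.

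\begin{lemma}\label{cover}
If the deal is strict, then $|S|\le k$, and $S$ covers all edges of $G$ and all optional edges with $r_i=1$.
\end{lemma}

\begin{proof}
Every tile of a wing or a center lies, in the order $\prec$, between two tiles which are covered by the tap tiles of the lock. By lemma \ref{basic}(ii), it is removed after $t_0$.

Suppose that there is a trap $I$ for some set of spent price blocks and lids. Among the tiles of the centers $Y_j$ with $j\in I$, let $z$ be one which is removed first. By lemma \ref{basic}(ii), one wing of its row is removed completely before $z$. This wing has an arc into $I$. The arc comes from a group with a tile $a$ in a spent block, a tile $b$ in the wing, and a tile $z'$ in a center of $I$. But then
$$
\tau(a)<t_0<\tau(b)<\tau(z)\le\tau(z'),
$$
contrary to lemma \ref{basic}(i). By strictness, no lid is spent, and at most $k$ price blocks are spent. So $|S|\le k$.

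The right tap tile of the lock is not removed before $t_0$. By lemma \ref{basic}(ii) for the left tap tile, $P$ and $Q$ are spent. The same lemma, applied to a tile of $Q$, now shows that all of $P$ is removed before any tile of $Q$.

Take an edge of $G$, or an optional edge with $r_i=1$. Some group has tiles $a\in P$ and $b\in Q$, and a tile $z$ in the ground block of this edge. Since $\tau(a)<\tau(b)<t_0$, lemma \ref{basic}(i) gives $\tau(z)<t_0$. By lemma \ref{basic}(ii), the stub at one end of the edge is removed earlier still, and so is the tap tile which covers it. On each side of that tap tile, there is a lid or a price block of the same vertex. One of these two blocks is therefore spent. It is not a lid, so the vertex is in $S$.
\end{proof}

\noindent
Apply $(*)$ to the set of terminals in $S$. Any resulting $x,r',y$ satisfy
\begin{equation}\label{extract}
C(x,r',y)=1,\qquad r'\ge r,\qquad x_i=\sigma\ \text{ whenever }u_i^\sigma\in S.
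\end{equation}
In particular, $(x,r)$ is good. The law of $r$ is within $O(1/J)$ of the uniform law, so a left solution exists with probability at most $v^*(C)+O(1/J)$. This proves \eqref{upperpeek}.

\subsection{What a player can know}

It remains to prove \eqref{upperblind}. The player cannot look into $H_i$ without clearing the price block of $u_i^0$ or $u_i^1$, and this amounts to naming $x_i$. But we must take into account that the other tiles carry some information about the coins.

Regard all $N$ tiles as distinct. Let $H=H_1\cup\cdots\cup H_D$, and let $F$ be the part of the deal outside $H$. Call a tile of $H$ \emph{marked} if its group has tiles in both $P$ and $Q$. Let $z_i$ be the number of marked tiles in $H_i$, so that $r_i=1$ if and only if $z_i>0$. Notice that $F$ determines the set of marked tiles, and hence $Z=z_1+\cdots+z_D$. Given $F$, the arrangement within $H$ is uniform.

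Fix a Mahjong strategy without peeking, which we may take to be deterministic. For fixed $F$, we make a player for a variant of the coin game, in which naming $x_i$ reveals a number $z_i\ge0$. This player runs the Mahjong strategy, with the blocks $H_i$ left blank at first.
\begin{itemize}
\item Suppose that a tile of the lid of $H_i$ is removed for the first time. By lemma \ref{basic}(ii), the price block of some $u_i^\sigma$ is already gone. The player names $x_i=\sigma$ and learns $z_i$. He fills $H_i$ uniformly at random with unused tiles, of which exactly $z_i$ are marked.
\item The run stops just before a tap tile of the lock is removed. At that moment $S$ is determined. The player takes $x,r',y$ from $(*)$ for the terminals in $S$, and names the remaining bits according to $x$.
\end{itemize}
If the Mahjong strategy gets stuck, or one of these steps is impossible, he finishes arbitrarily. Let $f(F,z)$ be the probability that he ends with a good pair, where coin $i$ shows $1$ if $z_i>0$.

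If $F$ and $z$ come from a random deal, then the run has the same joint law with $(F,z)$ as the real play up to that moment. When the deal is strict and the real play is a left solution, the bits named during the run agree with $x$ by \eqref{extract}, and the final pair is good. So the strategy produces a left solution with probability at most
$$
\E f(F,z)+O(1/J).
$$

Next, let $\zeta_1,\ldots,\zeta_D$ be independent Poisson variables with mean $\ln2$. A player of the coin game can generate $\zeta_i$ from a fair coin $r_i$ and private randomness, in such a way that $\zeta_i>0$ if and only if $r_i=1$. Therefore
$$
\E f(F,\zeta)\le v(C)\qquad\text{for every fixed }F.
$$

Let $\pi$ be the Poisson law with mean $D\ln2$. Conditioned on having sum $Z$, the vector $\zeta$ is multinomial with equal probabilities. Given $F$, the vector $z$ arises in the same way, except that the $Z$ positions in $H$ are drawn without replacement. These two laws differ by at most $Z^2/|H|$ in total variation. As $|H|\ge K^3$, we obtain for $Z<2D$ that
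$$
\E\big(f(F,z)\mid F\big)\le\min\Big\{1,\frac{v(C)}{\pi(Z)}\Big\}+O(1/J).
$$
By lemma \ref{poisson}, the law of $Z$ is within $O(1/J)$ of $\pi$. By Chernoff's bound, $\pi$ gives mass at most $2^{-D}(\frac e2\ln2)^{2D}\le2^{-D}$ to the integers from $2D$ onwards. Summing over the other $2D$ values gives
$$
\E f(F,z)\le2D\,v(C)+2^{-D}+O(1/J).
$$
With the factor two for the side of the lock, this is \eqref{upperblind}. The proof of theorem \ref{simulation} is complete.

\subsection{Other layouts}

The pruning scan of \cite{bondt} tries to clear a board while allowing the last two tiles of each group to be removed separately. It clears every regular deal of our layouts, since every group has a spare tile. So at the start of the search it almost never rejects a deal, even when almost no deal is solvable.

Our layouts are very large and consist mostly of spare tiles, and the theorems say nothing about a particular layout such as the turtle. We need the second level for the taps and the lids, and we need the offsets for the forks as well. We do not know whether estimating $p^*(L)$ is NP-hard for layouts of one level, or for isolated stacks.

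\end{document}
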